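# The Dithertron: Exploiting smooth covariates for learning monotone equilibrium models

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a generalized linear model (GLM) solves a monotone equation. So do the state of a monotone equilibrium network, the Nash equilibrium of a zero-sum game, and the primal-dual solution of a convex program. We prove that every bounded model of this kind, with an unknown part that is a linear combination of Lipschitz features, can be learned from noisy observations in polynomial time. The only distributional requirement is that some smoothly distributed covariates shift the equation in every direction. We assume no strong monotonicity, margin, or conditioning of the equation, and the solution may jump on a dense set of inputs. Our algorithm, the Dithertron, is a mirror descent method that deliberately perturbs its own inputs. For games and convex programs with small random linear terms, noisy observations of the optimal *value* suffice. Without smoothness, learning is as hard as learning parities with noise, even for three outputs and under a polynomial error bound. For GLMs with a known Lipschitz monotone link, we remove the smoothness assumption and obtain a bound independent of the number of outputs.

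## 1 Introduction

The GLM-tron of Kakade et al. (2011) learns a single neuron efficiently although its square loss is nonconvex. The Reflectron of Boffi and Slotine (2020) extends this guarantee to general optimization geometries and to vector-valued models $\mathbb E[y|x]=u(\Phi(x)\theta)$ with weight sharing. Their link $u$ must be Lipschitz and act elementwise, and they ask for this condition to be relaxed. Behind that request is a basic question: is monotonicity by itself what makes these models learnable?

To ask this in general, note that $z=u(\Phi(x)\theta)$ solves $0\in u^{-1}(z)-\Phi(x)\theta$. Letting the unknown term depend on $z$ gives the *monotone equilibrium model*

$$0\in T_x(z^*)+\Phi(x,z^*)\theta,\qquad \mathbb E[y|x]=z^*(x).\tag{1}$$

Here $T_x$ and $\Phi$ are known, and the right-hand side of the inclusion is a monotone operator. The map from $\theta$ to $z^*$ is now implicit and is often discontinuous.

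The Reflectron's argument does not reach this setting. It makes the monotonicity gap $\langle u(a)-u(b),a-b\rangle$ small, but the gap need not control the error. If $u$ rotates the plane by $90^\circ$ and $\Phi=e_1$, the expected update is zero at every parameter. Zero-sum games and constrained programs contain such rotations.

We answer the question in the framework of smoothed analysis.

- **Smooth covariates make the model learnable** (Theorem 3.1). Time and sample size are polynomial, with no dependence on the conditioning of the operator. As for the Reflectron, the parameter geometry enters the sample size through a single Bregman divergence.
- **Optimal values suffice** (Corollary 3.2). For games and convex programs with small random linear terms, one noisy scalar per instance is enough to learn the whole solution.
- **Known Lipschitz links need no smoothness** (Theorem 4.1). This covers non-gradient links, with no dependence on the number of outputs.
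- **Smoothness cannot be dropped in general** (Theorem 5.1). Under a standard cryptographic assumption, efficient learners need a sample size polynomial in the inverse smoothing scale.

### 1.1 Related work and significance

For a Lipschitz gradient link, such as the softmax, the gap controls the error by cocoercivity, so the usual GLM-tron argument applies. Juditsky and Nemirovski (2019) treat general monotone links, assuming that the expected update is strongly monotone in $\theta$. The rotation above violates that assumption.

Estimating (1) is known as inverse optimization or inverse game theory. Keshavarz et al. (2011) and Bertsimas et al. (2015) give convex estimators, which Aswani et al. (2018) show to be inconsistent under noise. The consistent algorithms of Aswani et al. enumerate parameters or smooth nonparametrically, so they suffer from the curse of dimensionality. Li et al. (2025) give an efficient method for linear objectives with known constraints. Liao et al. (2026) study entropy-regularized zero-sum games, and Feik et al. (2026) study a suboptimality loss for contextual games. We know of no published polynomial-time prediction guarantee for (1) under monotonicity alone.

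Smoothed analysis (Spielman and Teng, 2004) often shows that a perturbed instance is well conditioned. For example, Anagnostides and Sandholm (2024) obtain a polynomial error bound for matrix games by perturbing every payoff. That route is unavailable here. Our perturbations do not make the solution locally Lipschitz, and Theorem 5.1 shows that an error bound does not suffice for learning. Our covariate assumption is related to the special regressors of econometrics (Lewbel, 2000), but it needs neither a large support nor a known coefficient.

Several tools are borrowed. Evaluating features at the model's own prediction comes from pseudolinear regression (Ljung, 1977). Our inner loop is a form of defensive forecasting (Vovk et al., 2005), implemented by solving an expected variational inequality (Zhang et al., 2025). We multiply valid inequalities and linearize the product, as do Sherali and Adams (1990). The spherical smoothing identity is used by Flaxman et al. (2005). The new step is Lemma 3.2: hiding a small part of the input from the learner turns a small monotonicity gap into an approximate linear equation for the error.

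## 2 Problem setting and background

Write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the unit ball of $\mathbb R^n$. A set-valued operator $\mathcal A$ is *monotone* if $\langle N-N',z-z'\rangle\ge0$ whenever $N\in\mathcal A(z)$ and $N'\in\mathcal A(z')$. All objects are assumed measurable.

For each input $x$, we are given a maximal monotone operator $T_x$ with domain in $\mathbb B$ and features $\Phi(x,z)\in\mathbb R^{n\times d}$. The learner can evaluate $\Phi$ and the resolvents $(I+\gamma T_x)^{-1}$. When $T_x$ is a normal cone, the resolvent is a projection. Fix a norm $\|\cdot\|$ on $\mathbb R^d$.

**Assumption 2.1** (Monotone model). For every $\|\theta'\|\le1$, the map $z\mapsto\Phi(x,z)\theta'$ is bounded by $1$ and $1$-Lipschitz on $\mathbb B$. The true parameter has $\|\theta\|\le1$, and $\mathcal A_x=T_x+\Phi(x,\cdot)\theta$ is monotone.

Monotonicity is needed only at the true parameter. Other bounds on the domain and features reduce to these by rescaling, at polynomial cost.

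Call a density $\mu$ *$\sigma$-smooth* if

$$\int|\mu(\zeta+h)-\mu(\zeta)|\,d\zeta\le|h|/\sigma\qquad\text{for all }h.$$

The Gaussian $N(0,\sigma^2I)$ is $\sigma$-smooth, and the uniform law on $[-\beta,\beta]^k$ is $\beta/\sqrt k$-smooth. Adding such independent noise to any random vector gives a law with the same smoothness.

**Assumption 2.2** (Smooth covariates). The input is $x=(\bar x,\zeta)$, with $\bar x$ arbitrary and $\zeta\in\mathbb R^k$. Given $\bar x$, the vector $\zeta$ has a $\sigma$-smooth density, and

$$\mathcal A_{(\bar x,\zeta)}=\mathcal A_{\bar x}-B\zeta,\qquad \kappa^2I\preceq BB^T\preceq I,$$

where $\sigma,\kappa\in(0,1]$. The density and the matrix $B$ may depend on $\bar x$ and are unknown to the learner. This identity and Assumption 2.1 are required for all $\zeta$ within distance $\sigma$ of the support.

By Lemma B.1, the solution $z^*(x)$ exists and is almost surely unique. We observe i.i.d. pairs $(x_t,y_t)$ with $\mathbb E[|y|^2\mid x]\le\nu^2$, where $\nu\ge1$. The excess square risk of a hypothesis is $\mathcal E(h)=\mathbb E|h(x)-z^*(x)|^2$.

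After rescaling, the setting includes:

- **GLMs** $z=u(\Theta x)$ with any bounded maximal monotone link, continuous or not. Take $T=u^{-1}$. Assumption 2.2 holds if $x$ is bounded and smoothly distributed and $\Theta$ has full row rank.
- **Equilibrium networks** $z=\phi(Wz+\Theta x)$ (Winston and Kolter, 2020), with both $W$ and $\Theta$ unknown. The activation is bounded, nondecreasing and $1$-Lipschitz, and $W+W^T\preceq2I$, with equality allowed.
- **Monotone games** on compact convex strategy sets, with unknown payoffs. In a zero-sum matrix game, $y$ may be a single pair of actions drawn from the equilibrium.
- **Linear, semidefinite and other convex programs** with unknown objective and constraints. Here $z$ is the primal-dual pair, restricted to known bounded sets, and $\zeta$ shifts the costs and right-hand sides.

We run mirror descent on the lifted parameter $\vartheta=(\theta,\theta\theta^T)$. Give the lifted space a norm such that

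$$\|\vartheta\|\le2,\qquad\|(a,0)\|_*\le\|a\|_*,\qquad\|(0,ab^T)\|_*\le\|a\|_*\|b\|_*.$$

Let $\mathcal C=\{(\theta',S'):\|\theta'\|\le1,\ \|(\theta',S')\|\le2\}$. Let $\psi$ be differentiable and $1$-strongly convex on $\mathcal C$ for this norm, and let $\Psi\ge d_\psi(\vartheta\,\|\,0)$.

For entrywise $\ell_q$ norms with $1<q\le2$, we can take $\psi=\|\cdot\|_q^2/(2(q-1))$ and $\Psi=2/(q-1)$ (Ball et al., 1994). The usual choice $q=1+1/\log d$ gives $\Psi=O(\log d)$ in $\ell_1$ geometry.

## 3 The Dithertron Algorithm

For an accuracy $\epsilon\in(0,1]$, set

$$H=\frac{40k\sqrt n}{\kappa\sigma},\quad s=\frac{\kappa^2\epsilon^3}{nH^2},\quad\delta=\frac{\kappa\epsilon s}{nkH},\quad\eta=H\delta^2,\quad\gamma=\frac{\eta}{s^2}=\frac{\kappa^2\epsilon^2}{n^2k^2H}.\tag{2}$$

Also set $J=\lceil16/(\gamma\eta)^2\rceil$ and $\lambda=\eta/(36\nu^2)$. These choices satisfy $s\le1$, $\delta\le\sigma$, $\gamma\le1/40$ and $n\gamma^2\le s$.

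Start from $\hat\vartheta_1=0$. In round $t$, write $\hat\vartheta_t=(\hat\theta,\hat S)$ and perform three steps.

**1. Dither.** Draw $\xi$ uniformly from $\{\pm e_1,\dots,\pm e_k\}$ and set $x^0=(\bar x_t,\zeta_t-\delta\xi)$. For the rest of the round, evaluate $T$ and $\Phi$ at $x^0$.

**2. Predict.** Set $p_1=0$. For $j=1,\dots,J$, draw $\omega$ uniformly from the unit sphere of $\mathbb R^n$. With $p=p_j$, compute

$$z=(I+\gamma T)^{-1}\big(p-\gamma\Phi(p)\hat\theta+\gamma s\omega\big),\qquad r=\frac{p-z}{\gamma},$$

$$c=r+s\omega-\Phi(p)\hat\theta\in T(z),\qquad a=\tfrac14\Phi(p)^T\omega.$$

Define the affine map

$$\Gamma_j(\theta',S')=\big(1-\langle a,\theta'-\hat\theta\rangle\big)c+\Phi(z)\big((1+\langle a,\hat\theta\rangle)\theta'-S'a\big).$$

Let $p_{j+1}$ be the projection of $p_j-\frac{\gamma}{4\sqrt J}\Gamma_j(\hat\vartheta_t)$ onto $\mathbb B$. Predict $h_t(x_t)=\frac1J\sum_{j=1}^Jp_j$.

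**3. Update.** On seeing $y_t$, form the affine functions

$$\ell_j(\vartheta')=\langle\Gamma_j(\vartheta'),p_j-y_t\rangle-\gamma\langle\Phi(p_j)(\theta'-\hat\theta),r_j\rangle,$$

where $r_j$ is the value of $r$ at step $j$. Set

$$\hat\vartheta_{t+1}=\arg\min_{\vartheta'\in\mathcal C}\Big\{d_\psi(\vartheta'\,\|\,\hat\vartheta_t)-\frac\lambda J\sum_{j=1}^J\ell_j(\vartheta')\Big\}.$$

Steps 1 and 2 define the randomized hypothesis $h_t$ on any input.

The map $\Gamma_j$ has a simple form at the true parameter:

$$\Gamma_j(\vartheta)=\rho N,\qquad N=c+\Phi(z)\theta\in\mathcal A_{x^0}(z),\qquad\rho=1-\tfrac14\langle\omega,v\rangle,\qquad v=\Phi(p)(\theta-\hat\theta).\tag{3}$$

Thus $N$ is the residual of the true equation at a probe point $z$ near $p$. The weight $\rho\in[\frac12,\frac32]$ favors probes in the unknown direction $-v$. It imitates an extragradient step while remaining linear in $\theta$.

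### 3.1 Statistical guarantees

**Theorem 3.1** (Statistical guarantees for the Dithertron). *Let Assumptions 2.1 and 2.2 hold. Suppose that $\mathbb E[y|x]=z^*(x)$, or more generally that $\mathbb E\big|\mathbb E[y|x]-z^*(x)\big|\le\gamma\eta/8$. If $m\ge36\nu^2\Psi/\eta^2$, then*

$$\frac1m\sum_{t=1}^m\mathbb E|h_t(x)-z^*(x)|\le110\epsilon,\qquad\frac1m\sum_{t=1}^m\mathbb E\,\mathcal E(h_t)\le220\epsilon.$$

*In particular, $\nu^2\Psi\cdot\mathrm{poly}(n,k,1/\kappa,1/\sigma,1/\epsilon)$ samples suffice. Each round uses polynomially many feature and resolvent evaluations and one mirror step in dimension $d+d^2$.*

The proof needs two lemmas. The first says that a bounded monotone map is Lipschitz on average, with only a mild dependence on dimension.

**Lemma 3.1** (Average stability). *Let $u:\mathbb R^n\to\mathbb B$ be monotone, and let $X$ have a $\sigma$-smooth density. Then for every $h\in\mathbb R^n$,*

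$$\mathbb E|u(X+h)-u(X)|\le16\sqrt n\,|h|/\sigma.$$

We prove this in Appendix A.1.

The second lemma explains the dither. Fix $x^0=(\bar x,\zeta^0)$, and let $\pi$ be the conditional law of $\xi$ given $x^0$. Choose a selection $u$ of $\mathcal A_{\bar x}^{-1}$, and put

$$u_0=u(B\zeta^0),\qquad u_\xi=u\big(B(\zeta^0+\delta\xi)\big),\qquad d_\xi=\frac{u_\xi-u_0}{\delta}.$$

Almost surely, $z^*(x)=u_\xi$. Let $U$ be the matrix with columns $\frac12(d_{e_i}-d_{-e_i})$, and define

$$\Delta=\sum_\xi\Big|\pi(\xi)-\frac1{2k}\Big|,\qquad\Lambda=1+\sum_\xi|d_\xi|+\frac{2\Delta}{\delta}.$$

Then $1+\|U\|_{\rm op}\le\Lambda$ and $|u_\xi-u_0|\le\delta\Lambda$.

**Lemma 3.2** (Dithering linearizes the model). *We have $\mathbb E\Lambda\le H$. For any $N\in\mathcal A_{x^0}(z)$, define*

$$G_\xi=\langle N-\delta B\xi,\,z-u_\xi\rangle,\qquad g=\sum_\xi\pi(\xi)G_\xi.$$

*Then $g\ge0$ and*

$$\sum_\xi\pi(\xi)\langle N,z-u_\xi\rangle\ge g-\delta^2\Lambda.\tag{4}$$

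*If $\delta\Lambda\le1/(2k)$, then also*

$$\big|B^T(z-u_0)+U^TN\big|\le\frac{2kg}{\delta}+\delta\Lambda.\tag{5}$$

**Proof.** Condition on $\bar x$, and let $\mu$ be the density of $\zeta$. Then $\zeta^0$ has the $\sigma$-smooth density $\mu_0=\frac1{2k}\sum_\xi\mu(\cdot+\delta\xi)$, and

$$\pi(\xi)=\frac{\mu(\zeta^0+\delta\xi)}{2k\,\mu_0(\zeta^0)},\qquad\mathbb E\Delta=\frac1{2k}\sum_\xi\int|\mu(\cdot+\delta\xi)-\mu_0|\le\frac{2\delta}\sigma.$$

A shift of $B\zeta^0$ by $h$ is induced by a shift of $\zeta^0$ of length at most $|h|/\kappa$. Hence $B\zeta^0$ has a $\kappa\sigma$-smooth density, and Lemma 3.1 gives $\mathbb E|d_\xi|\le16\sqrt n/(\kappa\sigma)$ for each fixed $\xi$. Therefore

$$\mathbb E\Lambda\le1+\frac{32k\sqrt n}{\kappa\sigma}+\frac4\sigma\le H.$$

Since $\delta B\xi\in\mathcal A_{x^0}(u_\xi)$, monotonicity gives $G_\xi\ge0$. Put $w=z-u_0$. The left side of (4) equals

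$$g+\delta\sum_\xi\pi(\xi)\langle B\xi,w\rangle-\delta^2\sum_\xi\pi(\xi)\langle B\xi,d_\xi\rangle.$$

We have $|w|\le2$, and $|\sum_\xi\pi(\xi)\xi|\le\Delta$ because $\sum_\xi\xi=0$. This proves (4).

Expanding $G_\xi=\langle N-\delta B\xi,w-\delta d_\xi\rangle$ at $\xi=\pm e_i$ gives

$$(B^Tw+U^TN)_i=\frac{G_{-e_i}-G_{e_i}}{2\delta}+\frac\delta2\langle Be_i,d_{e_i}+d_{-e_i}\rangle.$$

If $\delta\Lambda\le1/(2k)$, then $\Delta\le1/(4k)$, so every $\pi(\xi)\ge1/(4k)$. As the $G_\xi$ are nonnegative, $\sum_\xi G_\xi\le4kg$. Summing absolute values over $i$ proves (5). $\square$

Dithering thus costs order $\delta^2$ in the gap, while a gap $g$ yields a linear equation with error of order $g/\delta+\delta$. The difference between these powers of $\delta$ drives the theorem.

**Proof of Theorem 3.1.** Let $\mathbb E$ include a uniformly random round $t$ and inner step $j$, whose indices we suppress. Let $\mathbb E_\omega$ average only over the current probe direction. Write $\ell^*$ for $\ell$ with $y$ replaced by $z^*(x)$.

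*Step 1: an upper bound from regret.* We have $|r|\le2/\gamma$, $|c|\le|r|+2$ and $\|a\|_*\le\frac14$. For $(\theta',S')\in\mathcal C$, the condition on the lifted norm gives $|\Phi(z)S'a|\le\frac12$. Hence

$$|\Gamma(\vartheta')|\le\tfrac32|c|+\tfrac74\le\frac4\gamma\quad\text{on }\mathcal C,\qquad\|\nabla\ell\|_*\le\Big(\frac{|r|}4+2\Big)|p-y|+2.$$

Given $x$, the label is independent of the probes and of the past. It follows that $\mathbb E\|\nabla\ell\|_*^2\le\nu^2(\frac12\mathbb E|r|^2+72)$. Apply Lemma B.2 to the outer loop, using Jensen's inequality for the average over $j$. Since $\eta\le\gamma$,

$$\mathbb E[\ell(\vartheta)-\ell(\hat\vartheta)]\le\frac{\Psi}{\lambda m}+\frac\lambda2\mathbb E\|\nabla\ell\|_*^2\le2\eta+\frac\gamma8\mathbb E|r|^2.$$

Replacing $y$ by $z^*(x)$ changes the left side by at most $(8/\gamma)(\gamma\eta/8)=\eta$.

Next apply Lemma B.2 to the inner loop, with comparator $z^*(x)\in\mathbb B$. This gives

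$$\mathbb E\ell^*(\hat\vartheta)=\mathbb E\langle\Gamma(\hat\vartheta),p-z^*\rangle\le\frac4{\gamma\sqrt J}\le\eta.$$

Altogether,

$$\mathbb E\ell^*(\vartheta)\le4\eta+\frac\gamma8\mathbb E|r|^2.\tag{6}$$

*Step 2: a lower bound from monotonicity.* Condition on the earlier rounds, on $x^0$, and on the earlier probes. Then $p$ and $v$ are fixed, $\xi$ has law $\pi$, and $\omega$ is uniform and independent of $\xi$.

Let $D$ be the average Jacobian of the resolvent over the ball of radius $\gamma s$ centered at $p-\gamma\Phi(p)\hat\theta$. The divergence theorem gives the identity below. Firm nonexpansiveness and Jensen's inequality give the inequality.

$$\mathbb E_\omega[r\omega^T]=-\frac snD,\qquad|Dv|^2\le\langle v,Dv\rangle.\tag{7}$$

Write

$$N=r+s\omega+v+e,\qquad e=(\Phi(z)-\Phi(p))\theta,\qquad|e|\le\gamma|r|.\tag{8}$$

By (3) and $p=z+\gamma r$,

$$\ell^*(\vartheta)=\rho\langle N,z-z^*\rangle+\gamma\rho\langle r+s\omega+e,r\rangle+\gamma(\rho-1)\langle v,r\rangle.$$

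We bound the conditional mean of each term, using $\rho\ge\frac12$ and $\mathbb E_\omega\rho=1$.

- By (4), the first is at least $\frac12\mathbb E_\omega g-\delta^2\Lambda$.
- Since $\langle r+s\omega+e,r\rangle\ge\frac34|r|^2-s|r|\ge\frac12|r|^2-s^2$, the second is at least $\gamma(\frac14\mathbb E_\omega|r|^2-s^2)$.
- By (7), the third equals $\frac{\gamma s}{4n}\langle v,Dv\rangle\ge\frac{\gamma s}{4n}|Dv|^2$.

Combine these with (6), using $\delta^2H=\gamma s^2=\eta$:

$$\frac12\mathbb Eg+\frac\gamma8\mathbb E|r|^2+\frac{\gamma s}{4n}\mathbb E|Dv|^2\le6\eta.$$

Each term is nonnegative, so

$$\mathbb Eg\le12H\delta^2,\qquad\mathbb E|r|^2\le48s^2,\qquad\mathbb E|Dv|^2\le24ns.\tag{9}$$

*Step 3: canceling the residual.* The residual $N$ may still be large, because it contains $v$. However, the expression inside the norm in (5) is affine in $(z,N)$. We may therefore average it over the probes with *signed* weights. Take

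$$\chi(\omega)=1-\frac ns\langle\omega,v\rangle.$$

Then $\mathbb E_\omega\chi=1$, $|\chi|\le3n/s$ and $\mathbb E_\omega[\chi(s\omega+v)]=0$. By (7) and (8),

$$\mathbb E_\omega[\chi r]=\mathbb E_\omega r+Dv,\qquad\mathbb E_\omega[\chi N]=\mathbb E_\omega[\chi r]+\mathbb E_\omega[\chi e].$$

Both vectors have norm at most

$$Q=|Dv|+\Big(1+\frac{3n\gamma}{s}\Big)\mathbb E_\omega|r|.$$

By (9) and $n\gamma^2\le s$,

$$\mathbb EQ^2\le48ns+96(s+3n\gamma)^2\le2000\,ns.\tag{10}$$

Suppose that $\delta\Lambda\le1/(2k)$. Average the vector in (5) against $\chi$, and use $\mathbb E_\omega[\chi z]=p-\gamma\mathbb E_\omega[\chi r]$. Since $\gamma+\|U\|_{\rm op}\le\Lambda$,

$$\kappa|p-u_0|\le|B^T(p-u_0)|\le\Lambda Q+\frac{6nk}{s}\Big(\frac{\mathbb E_\omega g}{\delta}+\delta\Lambda\Big).$$

This also holds when $\delta\Lambda>1/(2k)$, because the right side then exceeds $3$. As $|u_0-z^*|\le\delta\Lambda$ and $|p-z^*|\le2$,

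$$|p-z^*|\le\min\Big\{2,\frac{\Lambda Q}\kappa\Big\}+\frac{7nk}{\kappa s}\Big(\frac{\mathbb E_\omega g}\delta+\delta\Lambda\Big).$$

For the first term, use $\min\{2,X\}\le2^{1/3}X^{2/3}$, Hölder's inequality, and (10). Its mean is at most

$$\big(2\kappa^{-2}(\mathbb E\Lambda)^2\,\mathbb EQ^2\big)^{1/3}\le\big(4000\,\kappa^{-2}H^2ns\big)^{1/3}\le16\epsilon.$$

By (9), the second term has mean at most $91nkH\delta/(\kappa s)=91\epsilon$. Thus $\mathbb E|p-z^*|\le107\epsilon$.

Jensen's inequality and the independence of $x_t$ from $\hat\vartheta_t$ give the first claim. The second follows from $|h_t-z^*|\le2$. $\square$

The same proof bounds the average online prediction error for unbiased labels when $\bar x_t$ and the smooth density of $\zeta_t$ are chosen adaptively from the past.

### 3.2 Games and convex programs

Let $Z=Z(\bar x)\subseteq\mathbb B$ be compact and convex. Let $F(z)=\Phi(\bar x,z)\theta$ be monotone on $Z$, with the bounds of Assumption 2.1. Suppose each instance receives an independent, observed incentive $\zeta$, uniform on $[-\beta,\beta]^n$ with $\beta\le1$. Take $T_x$ to be the normal cone of $Z$ minus $\zeta$. Then Assumption 2.2 holds with $B=I$ and $\sigma=\beta/\sqrt n$.

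Define the equilibrium gap of the *unperturbed* instance by

$$\mathrm{gap}(p)=\max_{z\in Z}\langle F(p),p-z\rangle.$$

In a zero-sum matrix game, this is the total gain available to the players by deviating.

**Corollary 3.1** (Learning to play). *From $\nu^2\Psi\cdot\mathrm{poly}(n,1/\beta,1/\epsilon)$ noisy equilibria, one can learn in polynomial time a randomized map $\bar x\mapsto p\in Z$ with $\mathbb E\,\mathrm{gap}(p)\le2\beta\sqrt n+330\epsilon$.*

**Proof.** Draw $t$ and $\zeta$, and let $p$ be the projection of $h_t(\bar x,\zeta)$ onto $Z$. The perturbed equilibrium satisfies $\mathrm{gap}(z^*)\le2|\zeta|\le2\beta\sqrt n$. The gap is $3$-Lipschitz on $Z$, so Theorem 3.1 gives the result. $\square$

Now let $Z=Z_1\times Z_2$ and $F=(\nabla_1\mathcal L,-\nabla_2\mathcal L)$ for a convex-concave function $\mathcal L$. This may be a payoff, or the Lagrangian of a convex program. The optimal value is

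$$V(\bar x,\zeta)=\min_{z_1\in Z_1}\max_{z_2\in Z_2}\big\{\mathcal L(z_1,z_2)-\langle\zeta_1,z_1\rangle+\langle\zeta_2,z_2\rangle\big\}.$$

**Corollary 3.2** (Learning from values). *Suppose the label is a scalar $Y$ with $\mathbb E[Y|x]=V(x)$ and $|Y|\le Y_{\max}$. Then $\Psi\cdot\mathrm{poly}(n,Y_{\max},1/\beta,1/\epsilon)$ samples and polynomial time suffice to find $h$ with $\mathbb E|h(x)-z^*(x)|\le\epsilon$.*

We prove this in Appendix A.2.

## 4 Vector-valued GLMs

When the link is known and Lipschitz, neither smooth covariates nor a lifted parameter is needed. Let $\mathbb E[y|x]=u(\Phi(x)\theta)$, where $u:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz. Assume that

$$\|\Phi(x)^Tw\|_*\le C|w|\ \text{ for all }w,\qquad\mathbb E\big[|y-\mathbb E[y|x]|^2\,\big|\,x\big]\le\nu^2.$$

Run mirror descent with step size $\lambda$ and a $1$-strongly convex potential $\psi$ on a compact convex set containing $\theta$. Use the pseudogradient

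$$\Phi(x_t)^T\big(u(a')-y_t\big),\qquad a=\Phi(x_t)\hat\theta_t,\qquad a'=a-\frac\beta L\big(u(a)-y_t\big).\tag{11}$$

This is a same-sample extragradient step (Korpelevich, 1976; Mishchenko et al., 2020), taken in the output space. Taking it in the parameter space would not resolve the rotation example of Section 1.

**Theorem 4.1** (Arbitrary Lipschitz monotone links). *Let $0<\beta\le\frac14$, $\lambda=\beta^2/(LC^2)$ and $\Psi\ge d_\psi(\theta\,\|\,\hat\theta_1)$. For every input distribution, the hypotheses $h_t(x)=u(\Phi(x)\hat\theta_t)$ satisfy*

$$\frac1m\sum_{t=1}^m\mathbb E\,\mathcal E(h_t)\le\frac{2L^2C^2\Psi}{\beta^3m}+4\beta\nu^2.$$

Optimizing $\beta$ gives the rate $m^{-1/4}$, or $1/m$ without noise. We prove the theorem in Appendix A.3.

## 5 Computational lower bounds

We use the hardness of learning parities with noise (LPN; Blum et al., 1993). A sample consists of a uniform $\bar x\in\{0,1\}^M$ and the sign $(-1)^{\langle\tau,\bar x\rangle}$, flipped with probability $1/4$. The assumption is that no polynomial-time algorithm learns, for every $\tau\in\{0,1\}^M$, to predict this parity with probability $0.9$.

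**Theorem 5.1** (Smoothness is necessary). *There is an explicit family of GLMs with $n=3$ that satisfies Assumption 2.1 in the Euclidean norm, has efficiently computable resolvents, and obeys the error bound*

$$|z-z^*|\le100d^2\,\mathrm{dist}\big(0,\mathcal A_{\bar x}(z)\big).\tag{12}$$

*Under LPN, the following hold for unbiased labels with $|y|\le3$.*

1. *No polynomial-time learner achieves $\mathbb E|h-z^*|\le0.01$ on this family.*
2. *Add an observed shift $\zeta\sim N(0,\sigma^2I)$ with $B=I$, and fix $\alpha<1$. No learner running in time $\mathrm{poly}(d,1/\sigma)$ achieves this error from $\mathrm{poly}(d)\,\sigma^{-\alpha}$ samples.*

We prove this in Appendix A.4.

## 6 Broader Impact

Our results show that, with smooth covariates, monotonicity suffices for efficient learning even when the unknown parameters sit inside a fixed-point equation. Small random incentives are therefore enough to learn the behavior of a monotone market or game. They also create a privacy risk, because publishing only optimal values can reveal the underlying decisions.

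Theorem 3.1 establishes tractability but does not give a practical sample size. Its exponents are large, with $\epsilon^{-16}$ in the sample bound, and we do not claim that they are optimal. The learner predicts $z^*$ without recovering $\theta$, which need not be identifiable.

## A Omitted proofs

### A.1 Proof of Lemma 3.1

Monotone maps have locally bounded variation (Alberti and Ambrosio, 1999). To control the dependence on $n$, we use an area formula argument on planar sections, followed by a coarea argument in the style of Meyers and Ziemer (1977).

Mollification preserves the hypotheses on $u$ and on the density $\mu$. The mollified maps converge almost everywhere, and the mollified densities converge in $L^1$. We may therefore assume that both are infinitely differentiable. By Fatou's lemma, $\int|\partial_e\mu|\le1/\sigma$ for every unit vector $e$.

*Discs.* Let $w:\mathbb R^2\to\mathbb R^2$ be continuously differentiable and monotone, with $|w|\le1$. Write its Jacobian as

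$$Dw=S+\begin{pmatrix}0&-b\\b&0\end{pmatrix},\qquad S\succeq0.$$

For every $R>0$,

$$\det(I+R\,Dw)=\det(I+RS)+R^2b^2\ge R(\operatorname{tr}S+|b|)\ge R\|Dw\|_{\rm op}.$$

The map $\zeta\mapsto\zeta+Rw(\zeta)$ is injective and sends a disc of radius $R$ into a disc of radius $2R$. By the area formula, the integral of $\|Dw\|_{\rm op}$ over a disc of radius $R$ is at most $4\pi R$.

*Planar weights.* Let $f\ge0$ be infinitely differentiable and compactly supported. By Sard's theorem, for almost every $c>0$ the set $\{f>c\}$ has finitely many components, with disjoint regular boundaries. A component of perimeter $P$ lies in a disc of radius $P/2$. Sum over components, integrate over $c$, and use the coarea formula:

$$\int\|Dw\|_{\rm op}\,f\le2\pi\int|\nabla f|.$$

Cutoffs and Fatou's lemma remove the compact support requirement whenever $f$ and $\nabla f$ are integrable.

*Higher dimensions.* Let $a,b$ be unit vectors, and let $E$ be a plane containing both. On each translate of $E$, the projection of $u$ onto $E$ is monotone and bounded by $1$. Fubini's theorem gives

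$$\int|\langle a,Du\,b\rangle|\,\mu\le2\pi\int|\nabla_E\mu|\le\frac{4\pi}\sigma.$$

When $n=1$, the same bound follows from $u'\ge0$ and integration by parts.

For a standard Gaussian vector $G$, we have $|v|=\sqrt{\pi/2}\,\mathbb E|\langle G,v\rangle|$ and $\mathbb E|G|\le\sqrt n$. Hence

$$\int|Du\,b|\,\mu\le\frac{4\pi\sqrt{\pi n/2}}\sigma\le\frac{16\sqrt n}\sigma.$$

This holds for every translate of $\mu$. Integrating along the segment from $0$ to $h$ proves the lemma. $\square$

### A.2 Proof of Corollary 3.2

Fix $\bar x$, and write $u(\zeta)$ for a saddle point. The function $V$ is concave in $\zeta_1$ with supergradient $-u_1$, and convex in $\zeta_2$ with subgradient $u_2$. Let $\Sigma=\mathrm{diag}(-I,I)$. Along the $i$th coordinate direction, $V$ is thus the integral of $(\Sigma u)_i$.

Fix $0<\tau<\beta$. For each sample, draw $\xi'$ uniformly from $\{\pm e_1,\dots,\pm e_n\}$ and set

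$$\zeta'=\zeta-\tau\xi',\qquad y'=\frac{nY}{\tau}\,\Sigma\xi'\cdot\mathbf 1\{\|\zeta'\|_\infty\le\beta-\tau\}.$$

The density of $\zeta'$ is $\beta/\sqrt n$-smooth, and $|y'|\le nY_{\max}/\tau$. The indicator vanishes with probability at most $2n\tau/\beta$. When it equals one, $\xi'$ is uniform given $(\bar x,\zeta')$, so

$$\mathbb E[y_i'\mid\bar x,\zeta']=\frac1{2\tau}\int_{-\tau}^{\tau}u_i(\zeta'+te_i)\,dt.$$

Lemma 3.1 now gives

$$\mathbb E\big|\mathbb E[y'\mid\bar x,\zeta']-u(\zeta')\big|\le18n^2\tau/\beta.$$

Apply Theorem 3.1 to the samples $((\bar x,\zeta'),y')$ with accuracy $\epsilon/220$, and let $h=h_t$ for a uniform $t$. The tolerance $\gamma\eta/8$ does not depend on $\nu$. We can therefore choose an inverse-polynomial $\tau$ that meets it and also satisfies $\tau\le\beta\epsilon/4$.

The mean error of $h$ under the law of $\zeta'$ is at most $\epsilon/2$. That law is within $L^1$ distance $\tau/\beta$ of the law of $\zeta$, and the error is bounded by $2$. The mean error under the law of $\zeta$ is therefore at most $\epsilon$. $\square$

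### A.3 Proof of Theorem 4.1

Condition on $x_t$ and $\hat\theta_t$. Put $b=\Phi(x_t)\theta$, $w=u(a)-u(b)$ and $r=u(a)-y_t$. Then $\mathbb Er=w$, $\mathbb E|r|^2\le|w|^2+\nu^2$ and $|u(a')-u(a)|\le\beta|r|$.

Since $a-b$ is fixed, we may replace $y_t$ by its mean in the first expression below. Monotonicity at the pair $(a',b)$ then gives

$$\begin{aligned}\mathbb E\langle u(a')-y_t,a-b\rangle&=\mathbb E\langle u(a')-u(b),a-b\rangle\\&\ge\frac\beta L\,\mathbb E\langle u(a')-u(b),r\rangle\\&\ge\frac\beta L|w|^2-\frac{\beta^2}L(|w|^2+\nu^2).\end{aligned}$$

The squared dual norm of (11) is at most $C^2(1+\beta)^2|r|^2\le2C^2|r|^2$. Let $\bar{\mathcal E}$ be the average risk in the theorem, which is finite by compactness. Lemma B.2 yields

$$\frac\beta L\bar{\mathcal E}-\frac{\beta^2}L(\bar{\mathcal E}+\nu^2)\le\frac\Psi{\lambda m}+\lambda C^2(\bar{\mathcal E}+\nu^2).$$

Substituting $\lambda$ gives

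$$(1-2\beta)\bar{\mathcal E}\le\frac{L^2C^2\Psi}{\beta^3m}+2\beta\nu^2.$$

The result follows because $1-2\beta\ge\frac12$. $\square$

### A.4 Proof of Theorem 5.1

*Construction.* For $j=0,\dots,M$, let $a_j=\frac12(j/M,\,j^2/M^2)$. For $w\in\mathbb R^2$, put

$$h_\pm(w)=\max\{\langle w,a_j\rangle:(-1)^j=\pm1\}.$$

Let $K=\langle\tau,\bar x\rangle$, computed over the integers. Consider the game in $z=(f,w)$, with $|f|\le\frac12$ and $|w|\le\frac12$, in which $f$ minimizes and $w$ maximizes

$$\mathcal L(f,w)=\langle w,a_K\rangle-(\tfrac12+f)h_+(w)-(\tfrac12-f)h_-(w)-\tfrac12|w|^2.$$

This function is continuous, affine in $f$, and concave in $w$. Its saddle operator, including the constraints, is $\mathcal A_{\bar x}=T+(0,-a_K)$. The operator $T$ is maximal monotone (Rockafellar, 1970) and does not depend on $\tau$. Its resolvent is an explicit strongly monotone problem in three variables, solvable to any precision in polynomial time.

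The vector $a_K$ is linear in

$$\theta=\tfrac1{\sqrt2}\big(\tau/\sqrt M,\ \tau\tau^T/M\big),$$

with a feature matrix of operator norm at most $1$. Thus Assumption 2.1 holds with $d=M+M^2$.

*Error bound.* Put $z^\circ=(\frac12(-1)^K,0)$. By symmetry, suppose $K$ is even. The vector $e=(2K/M,-1)/\sqrt5$ satisfies $|e|\le1$ and

$$\langle e,a_K-a_j\rangle=\frac{(K-j)^2}{2\sqrt5\,M^2}.$$

With $c=1/(5M^2)$ and $t=c(\frac12-f)$, it follows that

$$\mathcal L(f,te)\ge\tfrac12c^2(\tfrac12-f)^2,\qquad\mathcal L(\tfrac12,w)\le-\tfrac12|w|^2.$$

For $N\in\mathcal A_{\bar x}(z)$, the saddle subgradient inequality at $z'=(\frac12,te)$ gives

$$\tfrac12c^2|z-z^\circ|^2\le\mathcal L(f,te)-\mathcal L(\tfrac12,w)\le\langle N,z-z'\rangle\le2|N|\,|z-z^\circ|.$$

Hence $|z-z^\circ|\le100M^4|N|$. So $z^\circ$ is the unique solution, and (12) holds.

*Part 1.* If $b$ is the LPN label, then $y=(b,0,0)$ has conditional mean $z^\circ$. If $\mathbb E|h-z^\circ|\le0.05$, the sign of the first coordinate of $h$ predicts the parity with probability at least $0.9$. This proves the first claim.

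*Part 2.* Let $q=z^*(\bar x,\zeta)-z^\circ$. The error bound gives $|q|\le\min\{2,100M^4|\zeta|\}$, so $\mathbb E|q|\le200M^4\sigma$.

Define $y$ by adding $2q/|q|$ to $(b,0,0)$ with probability $|q|/2$. This label is unbiased for $z^*(\bar x,\zeta)$ and has $|y|\le3$. It differs from $(b,0,0)$ with probability at most $100M^4\sigma$.

Suppose a learner as in part 2 exists. By projection, we may assume that its hypothesis takes values in $\mathbb B$. Take $\sigma=M^{-C}$, with the constant $C$ large enough that its sample size satisfies $1\le m\le10^{-4}/(M^4\sigma)$ for large $M$.

Run the learner on LPN samples, with independently generated shifts and labels $(b,0,0)$. These data are within total variation distance $0.01$ of valid data. Its output therefore satisfies

$$\mathbb E|h-z^\circ|\le0.01+2(0.01)+200M^4\sigma\le0.05.$$

It predicts the parity in time polynomial in $M$, contradicting LPN. $\square$

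## B Required results

**Lemma B.1** (Minty, 1962; Zarantonello, 1973). *The resolvent $\mathcal J$ of a maximal monotone operator on $\mathbb R^n$ is defined everywhere and is firmly nonexpansive:*

$$|\mathcal Jq-\mathcal Jq'|^2\le\langle\mathcal Jq-\mathcal Jq',q-q'\rangle.$$

*A monotone operator on $\mathbb R^n$ is multivalued only on a Lebesgue null set.*

Under Assumption 2.1, the map $z\mapsto(I+T_x)^{-1}(z-\Phi(x,z)\theta+h)$ sends $\mathbb B$ continuously into itself. By Brouwer's theorem it has a fixed point, which solves $h\in\mathcal A_x(z)$. Thus $\mathcal A_x^{-1}$ is monotone, nonempty everywhere, and single-valued almost everywhere.

**Lemma B.2** (Mirror descent; Beck and Teboulle, 2003). *Let $\psi$ be differentiable and $1$-strongly convex with respect to $\|\cdot\|$ on a closed convex set $\mathcal C$. For arbitrary vectors $g_t$, let*

$$w_{t+1}=\arg\min_{w\in\mathcal C}\{\lambda\langle g_t,w\rangle+d_\psi(w\,\|\,w_t)\}.$$

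*Then every $w\in\mathcal C$ satisfies*

$$\sum_{t=1}^m\langle g_t,w_t-w\rangle\le\frac{d_\psi(w\,\|\,w_1)}\lambda+\frac\lambda2\sum_{t=1}^m\|g_t\|_*^2.$$
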